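# The Price of Unknown Hidden Dynamics in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization against comparators generated by an unknown dynamical system. A hidden state in $\mathbb R^n$ follows an arbitrary nonexpansive map up to a total deviation $P_T$, and the comparator is a linear image of this state in $\mathbb R^d$, where $d\le n$. The optimal dynamic regret is known when the map is given and acts on the comparator itself. We show that, for an unknown map acting on a hidden state, the minimax regret over $T$ rounds is essentially
$$\min\Big\{T,\ \ (nd)^{1/4}\sqrt{T(1+P_T)},\ \ \big(d(1+P_T)\big)^{1/3}T^{2/3}\Big\}.$$
One deterministic algorithm attains this rate up to logarithmic factors, without knowing $n$ or $P_T$. A lower bound matches it up to logarithmic factors and a factor $d^{\epsilon}$, for every fixed $\epsilon>0$. All exponents in all four parameters are therefore optimal. The upper bound is information-theoretic: we do not claim an efficient implementation.

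## 1 Introduction

Online convex optimization (OCO) is a repeated game on a convex set $\mathcal X\subset\mathbb R^d$. In round $t$, a learner selects $x_t\in\mathcal X$, pays $f_t(x_t)$ for a convex function $f_t$, and observes a subgradient. In a changing environment, its performance is measured by the dynamic regret (Zinkevich, 2003)
$$R(u_1,\dots,u_T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$

Sublinear bounds require some regularity of the comparators $u_t$. Hall and Willett (2013) measure it by the deviation $P_T=\sum_t\|u_{t+1}-\Phi(u_t)\|$ from a nonexpansive model $\Phi$. This allows comparators that move quickly but predictably. When $\Phi$ is given, Zhang, Lu and Zhou (2018) obtain the optimal regret $O(\sqrt{T(1+P_T)})$.

Often the model is unknown, and it acts on a state of which the comparator is only a part. Hall and Willett (2015) handle an unknown model by covering a parametric family. For general nonexpansive maps, the metric entropy at accuracy $\epsilon$ grows at least like $\epsilon^{-n}$, so covering gives almost linear regret in high dimension. This leaves open the true cost of not knowing the dynamics, and the roles that the two dimensions play in it.

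We determine this cost. For the upper bound, we compare a trajectory with its own time shifts at geometrically increasing scales. Each comparison involves a matrix of rank at most $2n$ whose diagonals have small variation. For the lower bound, we build a hierarchy of memories that converts a weak contraction of all pairs of states into a strong contraction of selected pairs. Our contributions are as follows.

- We prove the upper bound stated in the abstract. The hidden dimension enters through its fourth root, until the rate saturates.
- We prove a lower bound with the same exponents. Even for $n=d$, it shows that the dimension *multiplies* the deviation.
- We adapt to the hidden dimension and the deviation with one gradient query per round.
- We show that the lower bound persists for the squared loss, once $n$ is at least logarithmic in $T$.

## 2 Related Work

We review the closest results and the origins of our tools.

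### 2.1 Dynamic Regret

Zinkevich (2003) proved an $O(\sqrt T(1+P_T))$ bound for the identity model, and Hall and Willett (2013) extended it to known nonexpansive models. Zhang, Lu and Zhou (2018) reduced it to $O(\sqrt{T(1+P_T)})$ and gave a matching lower bound. For a parametric family with an $\epsilon$-cover of size $N$, Hall and Willett (2015) obtain $O(\sqrt T(1+\sqrt{\log N}+P_T+T\epsilon))$. Zhang, Cutkosky and Paschalidis (2023) instead adapt to the sparsity of the comparators in a prescribed dictionary.

### 2.2 Learning Dynamical Systems

Spectral filtering predicts symmetric linear systems without identifying them (Hazan, Singh and Zhang, 2017). Dogariu, Brahmbhatt and Hazan (2026) extend this approach to nonexpansive systems with Lipschitz observations. Their nonlinear guarantee concerns realizable data and depends on an observer condition number. We require a linear or kernel readout, but allow adversarial convex losses and need no spectral or observability condition.

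### 2.3 Technical Tools

Our basic algorithm is a relaxation method based on sequential Rademacher complexity (Rakhlin, Shamir and Sridharan, 2012; Rakhlin, Sridharan and Tewari, 2015). The monotonicity of $\|z_{t+h}-z_t\|$ along exact orbits is classical in nonlinear ergodic theory (Baillon, 1975). We also use the restricted isometry theorem of Krahmer, Mendelson and Rauhut (2014) and the matrix supermartingale of Tropp (2011).

## 3 Our Methods

We define the comparator class and state the lower bound. We then give an algorithm for known $n$ and deviation budget, and afterwards remove this knowledge. Throughout, $T\ge2$. The symbols $\widetilde O$ and $\lesssim$ hide only absolute constants and fixed powers of $\log T$.

### 3.1 Assumptions

**Assumption 1.** Each $f_t$ is convex, and the observed subgradients have Euclidean norm at most $G$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, contains $0$, and lies in the ball of radius $D$ centered at $0$.

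**Definition 1.** A *realization* of $u_1,\dots,u_T\in\mathcal X$ in dimension $n$ consists of:

- a subset $\mathcal Z$ of the centered ball of radius $D$ in $\mathbb R^n$;
- a map $\Phi:\mathcal Z\to\mathcal Z$ with $\|\Phi(z)-\Phi(z')\|\le\|z-z'\|$;
- states $z_t\in\mathcal Z$ and a linear map $C$ with $\|C\|_{\rm op}\le1$, such that $u_t=Cz_t$.

Its deviation is $P_T=\sum_{t<T}\|z_{t+1}-\Phi(z_t)\|$.

We take $d\le n\le\infty$, where $n=\infty$ means Hilbert space. The fully observed setting is $n=d$ with $C$ the identity. The map has to be time-invariant, since unknown time-varying constant maps generate every sequence.

Let $\mathcal U(n,\tau)$ be the set of sequences that have a realization in dimension $n$ with $P_T\le\tau$. Write $V=1+\tau/D$ and
$$\mathcal R(n,V)=\min\big\{T,\ (nd)^{1/4}\sqrt{TV},\ (dV)^{1/3}T^{2/3}\big\}.$$

### 3.2 Motivations

For fully observed *linear* dynamics on the unit ball, one can run the known-model algorithm on a cover of the matrices. This gives regret $\widetilde O(G\sqrt{T(d^2+P_T)})$, so the cost of learning the map is additive. The next theorem rules out an additive cost for nonlinear dynamics.

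**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal X$ be the ball of radius $D$, let $\tau\ge0$, and let $k\ge0$ be an integer. For every possibly randomized algorithm, there are linear losses satisfying Assumption 1 and a sequence in $\mathcal U(n,\tau)$ such that*
$$\mathbb E\,R(u_1,\dots,u_T)\ \ge\ \frac{GD\,\mathcal R(n,V)}{d^{1/(2k+2)}\,(c\log T)^{k+1}}.$$

For a large fixed $k$, the denominator is at most $d^\epsilon\operatorname{polylog}T$. Optimizing $k$ makes it $e^{O(\sqrt{\log d\,\log\log T})}\operatorname{polylog}T$.

### 3.3 The Basic Approach

Fix $n$ and $\tau$. Define potentials backwards in time by
$$U_T(g_{1:T})=\sup_{u\in\mathcal U(n,\tau)}-\sum_{t=1}^T\langle g_t,u_t\rangle,$$
$$U_{t-1}(g_{1:t-1})=\sup_{\|v\|\le2G}\frac{U_t(g_{1:t-1},v)+U_t(g_{1:t-1},-v)}2 .$$

> **Algorithm 1: Expert-algorithm.** For $t=1,\dots,T$:
> 1. Output $x_t$ such that $-x_t$ is a subgradient of $U_t(g_{1:t-1},\cdot)$ at $0$.
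> 2. Receive a vector $g_t$ with $\|g_t\|\le G$.

**Theorem 2.** *Under Assumption 2, Algorithm 1 outputs points of $\mathcal X$, and every $u\in\mathcal U(n,\tau)$ satisfies*
$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\widetilde O\big(GD\,\mathcal R(n,V)\big).$$

Taking $g_t\in\partial f_t(x_t)$ gives the same bound for the dynamic regret.

### 3.4 An Improved Approach

To dispense with $n$ and $\tau$, we use the geometric grid and shared linear surrogate of Zhang, Lu and Zhou (2018), which build on van Erven and Koolen (2016). Let $\mathcal H$ consist of all pairs $(n,V)$ with
$$n\in\{2^id:0\le i\le\lceil\log_2T\rceil\}\cup\{\infty\},\qquad V\in\{2^j:0\le j\le\lceil\log_22T\rceil\}.$$

> **Algorithm 2: Meta-algorithm.** Start one copy of Algorithm 1 for each $a\in\mathcal H$. Set $\alpha=\sqrt{2\ln|\mathcal H|/T}/(GD)$. For $t=1,\dots,T$:
> 1. Receive the experts' points $x_t^a$.
> 2. Output their average $x_t$ with weights proportional to $\exp(-\alpha\sum_{s<t}\langle g_s,x_s^a\rangle)$.
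> 3. Query $g_t\in\partial f_t(x_t)$ and send it to every expert.

**Theorem 3.** *Under Assumptions 1 and 2, for every comparator sequence and every realization of it, Algorithm 2 satisfies*
$$R(u_1,\dots,u_T)\le\widetilde O\big(GD\,\mathcal R(n,1+P_T/D)\big).$$

### 3.5 Extensions

Strong convexity improves the dynamic regret for the identity model (Baby and Wang, 2022). It does not improve our exponents.

**Theorem 4.** *There is an absolute constant $c_0$ such that, for $n>c_0\log T$, the bound of Theorem 1 with $GD$ replaced by $1$ also holds on the unit ball for losses $f_t(x)=\frac12\|x-o_t\|^2$ with $\|o_t\|=1$.*

The case $n=\infty$ also covers nonlinear readouts. Let $\varphi$ be the feature map of the Gaussian kernel, so that
$$\|\varphi(z)-\varphi(z')\|^2=2-2e^{-\|z-z'\|^2/2}.$$
This is increasing in $\|z-z'\|$ and at most $\|z-z'\|^2$. Hence $\varphi\circ\Phi\circ\varphi^{-1}$ is nonexpansive, and lifting does not increase the deviation. With $D=1$, Theorem 3 therefore applies to $u_t=C\varphi(z_t)$.

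## 4 Analysis

We rescale so that $G=D=1$. For a sequence of vectors $w$, write
$$\Delta_w(s,t)=\langle w_{s+1},w_{t+1}\rangle-\langle w_s,w_t\rangle .$$

### 4.1 Proof of Theorem 1

Our losses have the form $f_t(x)=-\varepsilon_t\langle e_{\ell_t},x\rangle$, with fixed coordinates $\ell_t$ and independent uniform signs $\varepsilon_t$. Every learner has expected loss zero. It suffices to construct a random comparator with large expected gain, and then fix the randomness by averaging.

If $dV>T$, decrease $\tau$, and then $d$ if necessary, until $dV=T$. This leaves $\mathcal R=T$. We may thus assume $dV\le T$, so that
$$\mathcal R=\sqrt{dTV}\,\min\{n/d,\ (T/(dV))^{2/3}\}^{1/4}.\tag{1}$$

If $n\le c_0\log T$, then $\mathcal R=O(\sqrt{TV\log T})$, and the block argument of Zhang, Lu and Zhou (2018) suffices. Take $\Phi$ to be the identity and $\ell_t=1$. Use the better of $\pm e_1$ on each of $\lfloor\tau/2\rfloor+1$ nearly equal intervals. The expected gain is $\Omega(\sqrt{TV})$.

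Now assume $n>c_0\log T$, and set
$$b=\lfloor d^{1/(k+1)}/6\rfloor,\qquad W=\max\big\{1,\ \lfloor\min\{n/(4d),(T/(dV))^{2/3}\}\rfloor\big\}.$$
If $b<4$, then $d<24^{k+1}$, and the claim follows from the case $k=0$ after enlarging $c$. So either $k=0$, in which case $b$ is not used, or $b\ge4$. Note that $dW\le n$ and $dVW^{3/2}\le T$.

**Step 1: labels.** For $k\ge1$, choose digits $\delta_p\in\{1,\dots,6b\}$, $|p|\le3T$, with two properties:

- (a) $\delta_p\ne\delta_{p'}$ whenever $0<|p-p'|\le5b$.
- (b) For each $h\ge1$, any $2b$ consecutive indices include at most $\Lambda=O(\log T)$ indices $p$ with $\delta_p=\delta_{p+h}$.

To obtain them, draw each digit uniformly from the values absent from the previous $5b$ positions. Each coincidence has conditional probability at most $1/b$. A given instance of (b) thus fails with probability at most $2^\Lambda/\Lambda!$, and there are $O(T^2)$ instances.

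For $0\le j\le k$, let $L_j=b^{k-j}W$. Block $p$ of level $j$ is *live* at time $t$ if
$$-2L_j\le t-pL_j<2L_j .$$
Level-0 blocks have the empty label. For $j\ge1$, block $p$ has parent $\lfloor p/b\rfloor$ at level $j-1$, and its label is
$$\lambda_j(p)=\big(\lambda_{j-1}(\lfloor p/b\rfloor),\ \delta_p\big).$$
Four blocks of each level are live at any time, and the parent of a live block is live. We will use the following fact.

$(\ast)$ *If $|s-t|<4L_0$ and $j\ge1$, then level-$j$ blocks live at $s$ and at $t$ have equal labels only if they coincide.*

At level 1, their indices differ by less than $4b+4\le5b$, so (a) applies. At deeper levels, equal labels force equal parents by induction, and (a) applies again.

**Step 2: memories.** Put $\sigma_0=V/(32T)$ and $\sigma_j=\sigma_0(b/(128\Lambda))^j$. For $1\le j\le k$, let $\theta_j$ be the piecewise linear function that rises from $0$ at $0$ to $\sigma_j$ at $L_j$, returns to $0$ at $(b-2)L_j$, and vanishes elsewhere. Define
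$$q^j_t=\sum_{p\text{ live at }t}e_{\lambda_j(p)},\qquad w_t^j=\big(\sqrt{\theta_j(i)}\,q^j_{t-i}\big)_{0\le i<L_{j-1}} .$$
The norm of $w^j_t$ does not depend on $t$, and
$$\sum_j\|w_t^j\|^2\le\sum_j4\sigma_jL_{j-1}\le\sigma_0dW\le1/32 .$$
Shifting the summation index gives $\Delta_{w^j}(s,t)=\mathrm{up}_j-\mathrm{down}_j$, where
$$\mathrm{up}_j=\sigma_j\operatorname*{avg}_{0\le i<L_j}\langle q^j_{s-i},q^j_{t-i}\rangle,\qquad
\mathrm{down}_j=\sigma_j\operatorname*{avg}_{L_j\le i<(b-2)L_j}\langle q^j_{s-i},q^j_{t-i}\rangle .$$
Both quantities are nonnegative.

If $|s-t|<4L_0$, then by $(\ast)$ the inner product counts common live blocks. It is $L_j$-periodic in $i$, so $\Delta_{w^j}(s,t)=0$.

Suppose instead that $t-s\ge4L_0$. Among the pairs $(p,p')$ contributing to $\mathrm{down}_j$, the index $p$ ranges over at most $2b$ consecutive values, and $p'-p$ takes at most eight values, all positive. Each pair contributes for at most $4L_j$ values of $i$. By (b),
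$$\mathrm{down}_j\le\frac{32\Lambda\sigma_j}{b-3}\le\sigma_{j-1}.$$
A contributing pair also satisfies $s-pL_j,\ t-p'L_j\in[-L_j,bL_j)$. Its parents have equal labels and are live at $s-i$ and $t-i$, respectively, for all $0\le i<L_{j-1}$. For $j\ge2$, this gives $\mathrm{up}_{j-1}\ge\sigma_{j-1}$ whenever $\mathrm{down}_j>0$. Thus
$$\mathrm{down}_1\le\sigma_0,\qquad \mathrm{down}_j\le\mathrm{up}_{j-1}\quad(2\le j\le k).\tag{2}$$

**Step 3: the signal.** For each level-$k$ block $p$, draw an independent standard Gaussian vector $\gamma^p$ indexed by $\mathbb Z_{2W}$. Obtain $\psi^p$ by rescaling each of its unitary Fourier coefficients to modulus $(2W)^{-1/2}$. Then $\psi^p$ is real, and its cyclic shifts are orthonormal.

The Fourier phases are symmetric, and independent apart from conjugation. By Hoeffding's inequality, with probability at least $1-1/(100T)$, all inner products between shifts of $\psi^p$ and $\psi^{p'}$ with $p\neq p'$ are $O(\sqrt{\log T/W})$ in absolute value. Call this event $\mathcal E$.

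Let $\phi(i)=\cos(\pi i/(2W))$ for $|i|\le W$, and $\phi(i)=0$ otherwise. Define
$$y_t=\sqrt A\sum_p\phi(t-pW)\,e_{\lambda_k(p)}\otimes(\psi^p_{t-pW+i})_{i\in\mathbb Z_{2W}},\qquad A=\frac{\sigma_kW^{3/2}}{c_1\sqrt{\log T}} .$$
For a large constant $c_1$, we have $A\le1/64$ and $\|y_t\|^2\le2A$.

In $\langle y_s,y_t\rangle$, the terms with $p=p'$ sum to $A$ if $s=t$, and vanish otherwise. A term with $p\ne p'$ changes under $(s,t)\mapsto(s+1,t+1)$ only if the labels agree and $s-pW,\ t-p'W\in[-W,W)$. There are at most four such terms. On $\mathcal E$, each changes by $O(A\sqrt{\log T}\,W^{-3/2})$. Hence
$$|\Delta_y(s,t)|\le\sigma_k .$$

When $k\ge1$, $(\ast)$ excludes such terms for $|s-t|<4L_0$. At longer lags, the presence of one implies $\mathrm{up}_k\ge\sigma_k$, so $\Delta_y(s,t)\ge-\mathrm{up}_k$.

**Step 4: the map.** Let $m_0=\lceil8\ln T\rceil$ and $\beta_t=m_0^{-1/2}(\cos\omega_it,\sin\omega_it)_{i\le m_0}$. Then $\Delta_\beta=0$. Hoeffding's inequality for uniform frequencies shows that some choice satisfies $\langle\beta_s,\beta_t\rangle\le1/2$ for all $0<|s-t|<T$.

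Set $\zeta_t=(\beta_t/\sqrt2,w^1_t,\dots,w^k_t,y_t)$, which has norm at most one. The first component uses at most $n/2$ coordinates when $c_0$ is large. The others use $2W\le n/2$ coordinates if $k=0$, and otherwise
$$\sum_{j=1}^k(6b)^jL_{j-1}+2(6b)^kW\le dW/3\le n/2 .$$
On $\mathcal E$, Step 3 and the telescoping inequalities (2) give
$$\Delta_\zeta(s,t)\ge-\sigma_0\quad(s\ne t),\qquad\Delta_\zeta(t,t)\le\sigma_0 .$$

Let $z_t=\varrho^t\zeta_t$ with $\varrho=1-1/(2T)$, so that $\varrho^t\ge1/2$ for $t\le T$. The first component ensures $\|z_s-z_t\|^2\ge\varrho^{s+t}/2\ge1/8$ for $s\ne t$. Therefore
$$\varrho^{-2}\|z_{s+1}-z_{t+1}\|^2\le\|z_s-z_t\|^2+4\sigma_0\le(1+V/T)\|z_s-z_t\|^2 .$$
Since $(1-\tau/T)^2\varrho^2(1+V/T)\le1$, the assignment $\Phi(z_t)=(1-\tau/T)z_{t+1}$ for $t<T$ is nonexpansive. Kirszbraun's theorem extends it to a nonexpansive map of the whole space, which we compose with the projection onto the unit ball. The deviation is at most $\tau$.

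**Step 5: the gain.** Let $C$ extract the at most $d$ coordinates of the signal with $i=0$. Let $p=p(t)$ be an integer nearest to $t/W$, and take
$$\ell_t=\lambda_k(p),\qquad\varepsilon_t=\operatorname{sign}(\gamma^p_{t-pW}).$$
Different rounds use different Gaussian variables, so the signs are independent.

In the space of square-integrable random vectors, both $\psi^p$ and $\operatorname{sign}(\gamma^p)/\sqrt{2W}$ are unit vectors. Each has inner product at least $\sqrt{2/\pi}$ with the unit vector $\gamma^p/\sqrt{2W}$. Adding angles, their mutual inner product is at least $4/\pi-1>1/4$. By cyclic symmetry,
$$\mathbb E[\varepsilon_t\psi^p_{t-pW}]\ge\frac1{4\sqrt{2W}} .$$
Other blocks are independent of $\varepsilon_t$, and $\phi(t-pW)\ge1/\sqrt2$. Hence $\mathbb E[\varepsilon_t\langle e_{\ell_t},Cz_t\rangle]\ge\sqrt{A/W}/16$.

Use $u_t=Cz_t$ on $\mathcal E$, and $u_t=0$ otherwise. This costs at most $\sqrt{2A}/(100T)$ per round, so
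$$\mathbb E\sum_t\varepsilon_t\langle e_{\ell_t},u_t\rangle\ge\frac3{64}T\sqrt{A/W}.\tag{3}$$
Substituting $A$, and using (1) and $b^k\ge12^{-k}d^{k/(k+1)}$, proves the theorem. ∎

### 4.2 Proof of Theorem 2

We reduce the regret to a martingale supremum, state three lemmas, and then compare consecutive time scales.

**Step 1: reduction.** The function $h(g)=U_t(g_{1:t-1},g)$ is finite and convex, and
$$h(g)-h(0)\le\sup_{x\in\mathcal X}\langle-g,x\rangle .$$
Indeed, these properties hold for $U_T$ in its $t$-th argument, and they survive averages and suprema. By separation, $x_t\in\mathcal X$. Convexity also gives
$$\langle g_t,x_t\rangle+h(g_t)\le h(-g_t)-h(0)+h(g_t)\le\tfrac12\big(h(2g_t)+h(-2g_t)\big)\le U_{t-1}(g_{1:t-1}).$$
Summing over $t$, the regret is at most
$$U_0=2\sup_{v}\ \mathbb E\sup_{u\in\mathcal U(n,\tau)}\sum_t\langle\xi_t,u_t\rangle,\qquad\xi_t=\varepsilon_tv_t .\tag{4}$$
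Here the $\varepsilon_t$ are independent uniform signs, and $v_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ with $\|v_t\|\le1$.

Since $U_0\le2T$, assume $dV\le T$. We may also assume that $T$ is a power of two, by continuing each trajectory with $\Phi$ and appending $v_t=0$. From now on, time indices are taken modulo $T$.

**Step 2: three lemmas.** The first is our only use of nonexpansiveness.

**Lemma 1.** *For a realization with $P_T\le\tau$, let $\bar z$ be the mean state and $w_t=(z_t-\bar z)/2$. Then $\|w_t\|\le1$, and $\sum_s|\Delta_w(s,s+h)|\le6V$ for every $h$.*

**Lemma 2.** *With probability at least $1-1/T$, all cyclic intervals $J$ and all $r\in\mathbb R^T$ satisfy*
$$\Big(\sum_{s\in J}\Big\|\sum_hr(h)\xi_{s+h}\Big\|^2\Big)^{1/2}\lesssim\sqrt{|J|}\,\|r\|_2+\|r\|_1 .$$

For a power of two $m\le T/d$, partition time into consecutive *windows* $I$ of length $m$. Let $E\in\mathbb R^{T\times md}$ have rows $(\xi_s^\top,\dots,\xi_{s-m+1}^\top)$, and let $E_I$ consist of the rows in $I$.

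For an $md\times md$ matrix, let $\operatorname{ptr}$ denote the sum of its diagonal $d\times d$ blocks. A *filter* is a matrix $\mathbf C$ with $md$ rows, any number of columns, and $\operatorname{ptr}(\mathbf C\mathbf C^\top)\preceq\mathbf I_d$.

**Lemma 3.** *With probability at least $1-1/T$, all such $m$, all sets $S$ of at most $d$ windows, and all filters satisfy*
$$\sum_{I\in S}\|E_I\mathbf C\|_F^2\lesssim dm .$$

We work on the events of Lemmas 2 and 3, whose complements contribute $O(1)$ to (4). The mean state contributes $O(\mathbb E\|\sum_t\xi_t\|)=O(\sqrt T)$.

**Step 3: a seminorm at each scale.** Regard a sequence $w$ as the matrix with rows $w_s^\top$, and define
$$M_i=\sum_sw_s\xi_{s-i}^\top,\qquad A_m(w)=\frac1m\sum_{i=0}^{m-1}M_i^\top M_i=\frac1m\operatorname{ptr}(E^\top ww^\top E).$$
Apply the duality of the nuclear norm $\|\cdot\|_*$ and the operator norm to the vertical stack of the $M_i$. This gives
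$$\Psi_m(w):=\operatorname{tr}A_m(w)^{1/2}=m^{-1/2}\max_{\text{filters }\mathbf C}\langle E\mathbf C,w\rangle .$$
In particular, $\Psi_m$ is a seminorm. It remains to bound $\Psi_1(w)=\sup_{\|C\|_{\rm op}\le1}\sum_t\langle\xi_t,Cw_t\rangle$ for the sequences of Lemma 1.

Suppose a sequence is bounded by one and supported on $k$ windows. Split these into groups of at most $d$, and use Lemma 3 and Cauchy–Schwarz. We obtain
$$\Psi_m\lesssim(k+d)\sqrt m .\tag{5}$$

Let $w'_s=w_{s+m}$. Then $A_{2m}(w)=\frac12(A_m(w)+A_m(w'))$. Since $\operatorname{tr}A^{1/2}$ is concave,
$$\Psi_m(w)-\Psi_{2m}(w)\le\tfrac12\big(\Psi_m(w)-\Psi_m(w')\big).\tag{6}$$
We will prove
$$\Psi_m(w)-\Psi_m(w')\lesssim d\sqrt m+\big(d\min\{n,md\}\big)^{1/4}\sqrt{TV}.\tag{7}$$

**Step 4: removing heavy windows.** Define
$$r_I(h)=\sum_{s\in I}\big(|\Delta_w(s,s+h)|+|\Delta_w(s+m,s+m+h)|\big),\qquad a_I=\sqrt m\|r_I\|_2+\|r_I\|_1 .$$
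Lemma 1 gives $\sum_Ir_I(h)\le12V$. Cauchy–Schwarz over the $T/m$ windows then gives
$$a:=\sum_Ia_I\le24TV .$$
If $a=0$, then $w$ and $w'$ have the same Gram matrix, and (7) is trivial. Otherwise, put $\rho_I=a_I/a$ and call $I$ *light* if $\rho_I\le1/d$. Fewer than $d$ windows are not light.

Let $\chi$ be the indicator of the light windows. By (5), replacing $w,w'$ with $\chi w,\chi w'$ changes the left side of (7) by $\widetilde O(d\sqrt m)$. Moreover,
$$A_m(\chi w)-A_m(\chi w')=\frac1m\operatorname{ptr}N,\qquad N=E^\top QE,$$
where $Q(s,t)=\chi_s\chi_t(\langle w_s,w_t\rangle-\langle w'_s,w'_t\rangle)$. The matrix $N$ is symmetric and has rank at most $\min\{2n,md\}$.

**Step 5: one window.** Let $Y_I$ consist of the rows of $QE$ in a light window $I$. We claim that
$$\|Y_I\|_F\lesssim\sqrt m\,a_I .\tag{8}$$

Fix $h$. On $I$, the function $s\mapsto\langle w_s,w_{s+h}\rangle-\langle w'_s,w'_{s+h}\rangle$ has supremum norm and total variation at most $r_I(h)$. The factor $\chi_{s+h}$ changes at most once. Hence $s\mapsto Q(s,s+h)$ is a combination of indicators of suffixes of $I$, with total absolute weight at most $3r_I(h)$.

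Each suffix is a disjoint union of dyadic intervals of distinct lengths. Therefore
$$Q(s,s+h)=\sum_{J\subseteq I\text{ dyadic}}c_J(h)\mathbf 1_J(s),\qquad\sum_{|J|=2^j}|c_J(h)|\le3r_I(h)\quad\text{for each }j .$$

The $(s,i)$ block of $Y_I$ is $\sum_hQ(s,s+h)\xi_{s+h-i}^\top$. Fix $i$ and a length $2^j$. The intervals of that length are disjoint, so by Lemma 2 their contribution has $\ell_2(I)$-norm
$$\lesssim\Big(\sum_{|J|=2^j}\big(\sqrt m\|c_J\|_2+\|c_J\|_1\big)^2\Big)^{1/2}\le3a_I .$$
Summing over the $O(\log T)$ lengths, and then summing squares over $i$, proves (8).

**Step 6: combining windows.** Let $H=\sum_{I\text{ light}}\rho_IE_I^\top E_I$. These weights are at most $1/d$ and sum to at most one. Lemma 3 therefore gives $\langle H,\mathbf C\mathbf C^\top\rangle\lesssim m$ for every filter. By semidefinite duality, with both programs strictly feasible,
$$\min\{\operatorname{tr}\Sigma:\mathbf I_m\otimes\Sigma\succeq H\}=\max\{\langle H,Z\rangle:Z\succeq0,\ \operatorname{ptr}Z=\mathbf I_d\}.$$
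So there is $\Sigma\succ0$ with $\operatorname{tr}\Sigma\lesssim m$ and $H\preceq\Omega:=\mathbf I_m\otimes\Sigma$.

Write $N=\sum_I(\sqrt{\rho_I}E_I)^\top(Y_I/\sqrt{\rho_I})$, summing over light windows with $\rho_I>0$. From $H\preceq\Omega$ and (8),
$$\|\Omega^{-1/2}N\|_F^2\le\sum_I\|Y_I\|_F^2/\rho_I\lesssim m(TV)^2 .$$
Put $\widetilde N=\Omega^{-1/4}N\Omega^{-1/4}$. In an eigenbasis of $\Omega$, symmetry of $N$ and the AM–GM inequality give $\|\widetilde N\|_F\le\|\Omega^{-1/2}N\|_F$. The rank bound now yields
$$\|\widetilde N\|_*\lesssim\sqrt{m\min\{n,md\}}\;TV .$$

Since $\widetilde N\preceq|\widetilde N|$, we have $A_m(\chi w)\preceq A_m(\chi w')+X$, where
$$X=\frac1m\Sigma^{1/4}\big(\operatorname{ptr}|\widetilde N|\big)\Sigma^{1/4}.$$
The trace of the square root is monotone and subadditive on positive semidefinite matrices. Consequently,
$$\Psi_m(\chi w)-\Psi_m(\chi w')\le\operatorname{tr}X^{1/2}=\frac{\big\|(\operatorname{ptr}|\widetilde N|)^{1/2}\Sigma^{1/4}\big\|_*}{\sqrt m}\le\Big(\frac{\|\widetilde N\|_*\operatorname{tr}\Sigma^{1/2}}m\Big)^{1/2}.$$
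Together with $\operatorname{tr}\Sigma^{1/2}\le\sqrt{d\operatorname{tr}\Sigma}\lesssim\sqrt{dm}$, this proves (7).

**Step 7: summing the scales.** Let $W\le T/d$ be a power of two. By (5), $\Psi_W(w)\lesssim T/\sqrt W$. Sum (6) and (7) over the powers of two $m<W$, and use $d\sqrt W\le T/\sqrt W$. We obtain
$$\Psi_1(w)\lesssim\frac T{\sqrt W}+\big(d\min\{n,Wd\}\big)^{1/4}\sqrt{TV}.$$
Choosing $W$ within a factor two of $T/d$ gives $(nd)^{1/4}\sqrt{TV}$, because $n\ge d$. Choosing it within a factor two of $(T/(dV))^{2/3}$ gives $(dV)^{1/3}T^{2/3}$. ∎

### 4.3 Proof of Lemma 1

Let $p_t=\|z_{t+1}-\Phi(z_t)\|$ for $t<T$, and let $p_T=1$. Define
$$B(s,t)=\|z_{s+1}-z_{t+1}\|^2-\|z_s-z_t\|^2 .$$
All distances are at most two, so nonexpansiveness gives $B(s,t)\le4(p_s+p_t)$. This also holds when an index equals $T$. Since $\sum_sB(s,s+h)=0$, it follows that $\sum_s|B(s,s+h)|\le16V$.

The row means $\bar B(s)=\frac1T\sum_hB(s,s+h)$ therefore satisfy $\sum_s|\bar B(s)|\le16V$. Double centering gives
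$$\Delta_w(s,t)=\tfrac18\big(\bar B(s)+\bar B(t)-B(s,t)\big),$$
and the claim follows. ∎

### 4.4 Proof of Lemma 2

We use the following case of Krahmer, Mendelson and Rauhut (2014, Theorem 4.1). Let $J\subseteq\mathbb Z_T$ be fixed, let $\varepsilon$ be a vector of independent uniform signs, and suppose
$$|J|\ge c\,q\max\{\log^2q\,\log^2T,\ \log(1/\eta)\}.$$
Then, with probability at least $1-\eta$, every $q$-sparse $r$ satisfies $\|(\varepsilon*r)|_J\|_2^2\le\frac32|J|\,\|r\|_2^2$, where $*$ is cyclic convolution.

Fix $J$. Let $F(\xi)$ be the supremum over $r\ne0$ of the ratio of the two sides in Lemma 2. This is a seminorm, and $F(\xi)\le\sum_t\|\xi_t\|$.

First consider scalar signs, and take $q=\lfloor|J|/(c'\log^4T)\rfloor$. If $q=0$, then $F(\varepsilon)\le\sqrt{|J|}=O(\log^2T)$. Otherwise, sort the entries of $r$ by magnitude and split them into groups of size $q$. The Euclidean norms of the groups sum to at most $\|r\|_2+\|r\|_1/\sqrt q$. Apply the cited theorem with $\eta=T^{-10}$ to the reflected groups. In both cases,
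$$\mathbb E\big(F(\varepsilon)-c''\log^2T\big)_+\le T^{-9}.\tag{9}$$

For vector increments, take an independent $\gamma\sim\mathcal N(0,\mathbf I_d)$. Every matrix $M$ satisfies $\|M\|_F\le2\mathbb E\|M\gamma\|$. Hence
$$F(\xi)\le2\,\mathbb E_\gamma F\big((\langle\gamma,v_t\rangle\varepsilon_t)_t\big).$$
Let $\kappa=O(\sqrt{\log T})$ be sufficiently large, and put $a_t=\kappa^{-1}\langle\gamma,v_t\rangle\mathbf 1\{|\langle\gamma,v_t\rangle|\le\kappa\}$. Gaussian tail bounds give
$$F(\xi)\le2+2\kappa\,\mathbb E_\gamma F\big((a_t\varepsilon_t)_t\big).$$

Given $\gamma$, the $a_t$ are predictable and lie in $[-1,1]$. Replacing them by $1$, in the order $t=T,\dots,1$, cannot decrease the expectation of a convex function. Jensen's inequality and (9) therefore give
$$\mathbb E\big(F(\xi)-2-2c''\kappa\log^2T\big)_+\le2\kappa T^{-9}.$$
Markov's inequality and a union bound over at most $T^2$ intervals finish the proof. ∎

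### 4.5 Proof of Lemma 3

Fix $m$ and a set $S$ of $k\le d$ windows, and let
$$F_S(\xi)=\sup_{\text{filters }\mathbf C}\ \sum_{I\in S}\|E_I\mathbf C\|_F .$$
By the filter condition, changing $\xi_t$ by $\delta$ changes $\|E_I\mathbf C\|_F$ by at most $\|\delta\|$, and it affects at most two windows. Thus $F_S$ is $2$-Lipschitz in each argument. It depends on at most $2km$ arguments, so $F_S\le4T$.

We first bound its expectation. For predictable symmetric matrices $X_t$ of order $N_0$, the supermartingale of Tropp (2011), with $\cosh X\preceq e^{X^2/2}$, gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\varepsilon_tX_t-\tfrac12\sum_tX_t^2\Big)\le N_0 .$$
Hence $\sum_t\varepsilon_tX_t\preceq\frac12\sum_tX_t^2+\ell\,\mathbf I$ with probability at least $1-N_0e^{-\ell}$.

Stack the matrices $E_I$, $I\in S$, into $E_S=\sum_t\varepsilon_tB_t$. The matrix $B_t$ has at most one copy of $v_t^\top$ in each row and each block column. Therefore
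$$\sum_tB_tB_t^\top\preceq m\mathbf I,\qquad\sum_tB_t^\top B_t\preceq\mathbf I_m\otimes\Sigma_0,$$
where $\Sigma_0$ is the sum of $v_tv_t^\top$ over the relevant rounds, so that $\operatorname{tr}\Sigma_0\le2km$.

Apply the matrix inequality to $X_t=m^{-1/2}\begin{pmatrix}0&B_t\\B_t^\top&0\end{pmatrix}$, for which $N_0\le2T$. A Schur complement gives
$$E_S^\top E_S\preceq(\ell+\tfrac12)\,\mathbf I_m\otimes\big(\tfrac12\Sigma_0+\ell m\mathbf I_d\big).$$
Take $\ell=\ln(2T^2)$. With probability at least $1-1/T$, every filter then satisfies $\|E_S\mathbf C\|_F^2\lesssim dm$. By Cauchy–Schwarz,
$$\mathbb EF_S\lesssim\sqrt{kdm}\quad\text{for every predictable }v.\tag{10}$$

To make this uniform in $S$, let $F^{(t)}(\xi_{1:t})$ be the supremum of the conditional expectation of $F_S$ over all predictable continuations. This process is a supermartingale ending at $F_S$, and (10) bounds its initial value. It inherits the Lipschitz bounds of $F_S$. Its centered increments are thus at most $2$ in absolute value, and vanish outside $2km$ fixed rounds. Azuma's inequality gives
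$$\Pr\big(F_S>F^{(0)}+x\big)\le e^{-x^2/(16km)} .$$

Take $x=c\sqrt{kdm\log T}$. There are at most $(1+\log_2T)(T+1)^d$ choices of $(m,S)$. With probability at least $1-1/T$, all of them satisfy $F_S\lesssim\sqrt{|S|dm}$.

For any filter and any $k\le d$, the $k$-th largest value of $\|E_I\mathbf C\|_F$ is then $\lesssim\sqrt{dm/k}$. Summing the squares over $k\le d\le T$ proves the lemma. ∎

### 4.6 Proof of Theorem 3

The surrogate losses $\langle g_t,x_t^a\rangle$ lie in $[-1,1]$. The bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\sum_t\langle g_t,x_t-x_t^a\rangle\le\sqrt{2T\ln|\mathcal H|}\quad\text{for every }a\in\mathcal H .$$

Every realization has $1+P_T\le2T$. Round $n$ and $1+P_T$ up to the grid. This increases $\mathcal R$ by at most a factor two, because $\mathcal R(n,V)=\mathcal R(\infty,V)$ for $n\ge dT$. Add the bound of Theorem 2 for the corresponding expert, and use $f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle$. Since $\mathcal R\ge\sqrt T$, the cost of aggregation is absorbed. ∎

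### 4.7 Proof of Theorem 4

Use the construction of Section 4.1 with $o_t=\varepsilon_te_{\ell_t}$. Every learner has expected loss at least $1/2$ per round. The vectors $\psi^p$ are independent and centered, with coordinate variance $1/(2W)$. Hence $\mathbb E\|u_t\|^2\le A/(2W)$. By (3) and $A\le1/64$, the expected regret is at least
$$\frac3{64}T\sqrt{A/W}-\frac{TA}{4W}\ge\frac1{64}T\sqrt{A/W}.$$
This is the bound of Theorem 1, up to the value of $c$. ∎

## 5 Conclusion and Future Work

We have determined how the minimax regret against unknown nonexpansive dynamics scales with the horizon, the deviation, the decision dimension and the hidden dimension. For $dV\le T$, the rate starts at $\sqrt{dTV}$ when $n=d$, grows as $n^{1/4}$, and saturates at $n\approx d\,(T/(dV))^{2/3}$.

Two questions remain. The first is whether the full rate can be attained in polynomial time, since our potentials involve a game-tree optimization. The second is whether the factor $d^\epsilon$ in the lower bound can be replaced by a polylogarithmic one.
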